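# A Kirszbraun–Minty extension theorem for monotone Lipschitz non-self operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when a monotone Lipschitz operator $A$, given on a closed convex subset $K$ of a real Hilbert space, extends to a monotone Lipschitz operator on the whole space. In $\mathbb R^d$, this happens if and only if
$$\|Ax-2A(\tfrac{x+y}2)+Ay\|^2\le \mathrm{const}\cdot\langle Ax-Ay,x-y\rangle\quad\forall x,y\in K.$$
This inequality and the Lipschitz constant of $A$ determine the best Lipschitz constant of an extension up to a factor $O(\log^3(2d))$, and a factor of order $\log d$ is unavoidable. In any Hilbert space, the analogous inequality for arbitrary convex combinations is necessary and sufficient when $K$ is bounded and has an interior point. For general $K$, it gives an extension that is Lipschitz up to a logarithmic factor. We give applications to smooth operators on balls and to common solution problems.

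*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47H09, 47J20, 54C20.

*Keywords.* Monotone operator; non-self operator; Lipschitz extension; variational inequality.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is non-empty, closed and convex, $P_K$ is the metric projection and $\rho(x)=\|x-P_Kx\|$. A non-self operator $A:K\to H$ is monotone when $\langle Ax-Ay,x-y\rangle\ge0$ on $K$. It is $\lambda$-inverse strongly monotone, with $\lambda>0$, when this product is at least $\lambda\|Ax-Ay\|^2$. For $\lambda=1$ it is called firmly nonexpansive. We write $VI(K,A)$ for the set of $p\in K$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in K$.

Buong [5] studied the problem of finding a point of
$$\Gamma=VI(K,A_0)\cap\bigcap_{i\ge1}\{x\in K:A_ix=0\},\tag{1}$$
where all operators are given only on $K$. One of his results is the following.

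**Theorem 1.1.** [5, Theorem 2.1] *Let $A_0$ be monotone and Lipschitz, let all $A_i$, $i\ge1$, be $\lambda$-inverse strongly monotone, and let $\Gamma\ne\emptyset$. Take $x^+\in H$, $\mu\in(0,1)$, $\alpha_k\downarrow0$ and $\gamma_i>0$ with $\sum_i\gamma_i=1$. Then the solutions $u^k$ of the variational inequalities on $K$ for*
$$A_0+\alpha_k^\mu\sum_{i=1}^k\frac{\gamma_i}{\gamma_1+\dots+\gamma_k}A_i+\alpha_k(I-x^+)$$
*converge strongly to $P_\Gamma x^+$.*

Many other results, such as the convergence theorem for Malitsky's reflected gradient method [9], assume that the operator is monotone and Lipschitz on all of $H$. This raises the question of which non-self operators are restrictions of such operators. For each property separately, the answer is classical.

**Theorem 1.2.** [8, 10, 18] *Let $A$ be defined on a subset of $H$. If $A$ is $L$-Lipschitz, or $\lambda$-inverse strongly monotone, it extends to $H$ with the same property. If $A$ is monotone, it has a maximal monotone, possibly set-valued, extension.*

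Minty [11] treated Lipschitz and monotone extension in one framework. Reich and Simons [13] and Bauschke and Wang [4] obtained extensions from the convex functions of Fitzpatrick [7]. Extension by convex functions with Lipschitz gradient was characterized in [1, 17].

Theorem 1.2 fails when monotonicity and Lipschitz continuity are required together. Ryu et al. [16, Proposition 3] gave monotone Lipschitz data on three collinear points that have no such extension. Stronger necessary conditions were studied in [15]. We know of no earlier explicit criterion for operators on convex domains.

In this paper, we give one. For a monotone $A:K\to H$ and a random vector $X$ with finitely many values in $K$, put
$$\operatorname{cov}(X)=\mathbb E\langle AX,X\rangle-\langle\mathbb EAX,\mathbb EX\rangle=\tfrac12\mathbb E\langle AX-AX',X-X'\rangle\ge0,$$
where $X'$ is an independent copy of $X$. For $L>0$, consider the following conditions:

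(a) $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in K$;

(b) $\|Ax-2A(\frac{x+y}2)+Ay\|^2\le4L\langle Ax-Ay,x-y\rangle$ for all $x,y\in K$;

(c) $\|\mathbb EAX-A(\mathbb EX)\|^2\le4L\operatorname{cov}(X)$ for all such $X$.

Condition (b) is inverse strong monotonicity with a second difference in place of the first. It is the case of (c) in which $X$ is uniform on two points.

Let $L_{\rm mid}(A)$ be the infimum of all $L$ satisfying (a) and (b), and $L_{\rm bar}(A)$ that of all $L$ satisfying (a) and (c). Let $L_{\rm ext}(A)$ be the infimum of the Lipschitz constants of monotone extensions $B:H\to H$ of $A$. Here $\inf\emptyset=\infty$. For every closed convex $K\subset\mathbb R^d$, we prove
$$L_{\rm mid}(A)\le L_{\rm bar}(A)\le L_{\rm ext}(A)\le C\log(2d)\,L_{\rm bar}(A)\le C'\log^3(2d)\,L_{\rm mid}(A)\tag{2}$$
with absolute constants $C,C'$. In any Hilbert space, we prove that $L_{\rm bar}(A)<\infty$ is equivalent to $L_{\rm ext}(A)<\infty$ if $K$ is bounded and has an interior point. For the remaining sets $K$, we obtain an extension with a logarithmic loss in the modulus of continuity.

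We need two known lemmas.

**Lemma 1.3.** [3, Chapters 20–25]

*(i) A map $J:H\to H$ is firmly nonexpansive if and only if $I-J$ is, and if and only if $J=(I+M)^{-1}$ with $M$ maximal monotone.*

*(ii) If $F$ is proper, convex and lower semicontinuous, and $S:H\to H$ is continuous and strongly monotone, then $\partial F+S$ has exactly one zero.*

*(iii) A maximal monotone operator that maps bounded sets to bounded sets has domain $H$.*

The second lemma combines estimates from [6] and [12]. We include its proof because we need a local form.

**Lemma 1.4.** *Let $X$ take finitely many values, and put $\bar x=\mathbb EX$, $v=\mathbb EAX-A\bar x$ and $z=\bar x+v/(2L)$. Suppose that $A$ is monotone on a set containing $\bar x$, $z$ and the values of $X$, and that $\|Az-A\bar x\|\le L\|z-\bar x\|$. Then $\|v\|^2\le4L\operatorname{cov}(X)$.*

*Proof.* The inequality $\mathbb E\langle AX-Az,X-z\rangle\ge0$ gives
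$$\operatorname{cov}(X)\ge\langle\mathbb EAX-Az,z-\bar x\rangle\ge\frac{\|v\|^2}{2L}-\frac{\|v\|^2}{4L}.\qquad\square$$

Applying this lemma to an extension of $A$ shows that the first two inequalities in (2) hold in every Hilbert space.

Section 2 contains the extension theorems. Section 3 gives examples showing that the conditions are needed, and applications.

## 2. Main results

We write $\Delta f$ for the difference of the values of $f$ at two given points, and $\mathbb B(p,r)$ for a closed ball. The letter $C$ denotes absolute constants. Put $D=(I+A)K$.

The first theorem gives an extension that is Lipschitz up to an error. The error decreases geometrically in a parameter $N$, while the Lipschitz constant grows only linearly. As in [4, 13], we start from a convex function representing $A$, but we couple $N$ copies of it through a non-symmetric linear operator.

**Theorem 2.1.** *Let $A:K\to H$ be monotone and satisfy (a) and (c), and let $N\ge3$ be an integer.*

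*(i) If $L=1/(16N)$, there is a firmly nonexpansive $Q:H\to H$ such that $Q(y+Ay)=Ay$ for $y\in K$ and*
$$Q=\widehat Q+e,\qquad\operatorname{Lip}\widehat Q\le\tfrac58,\qquad\|e(p)\|\le2^{-N}\operatorname{dist}(p,D).\tag{3}$$

*(ii) For any $L$, there is a maximal monotone extension $M_N$ of $A$ such that, for $a\in M_Nx$ and $a'\in M_Nx'$,*
$$\|a-a'\|\le200NL\big(\|x-x'\|+2^{-N}(\rho(x)+\rho(x'))\big).\tag{4}$$

*Proof.* (i) Let $\Phi$ be the function on $H\times H$ whose epigraph is the closed convex hull of $\{(y,Ay,r):y\in K,\ r\ge\langle y,Ay\rangle\}$. By (c) and the continuity of $A$, $\Phi(\xi,a)<\infty$ implies $\xi\in K$ and
$$\Phi(\xi,a)\ge\langle\xi,a\rangle+4N\|a-A\xi\|^2.\tag{5}$$
Thus $\Phi$ is proper and $\Phi(y,Ay)=\langle y,Ay\rangle$ for $y\in K$. By monotonicity, the affine function $\langle\xi,Ay\rangle+\langle y,a\rangle-\langle y,Ay\rangle$ lies below $\Phi$. Hence $(Ay,y)\in\partial\Phi(y,Ay)$.

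For $p\in H$ and $z=(\xi,a_1,\dots,a_N)\in H^{N+1}$, put
$$a_0=\tfrac13(p-\xi+2a_N),\qquad b=a_0-a_N,\qquad x=\xi+2b,$$
so that $x+a_0=p$. Define
$$F(z)=\frac1N\sum_{k=1}^N\Phi(\xi,a_k),\qquad T(p,z)=\Big(2a_0-\frac1N\sum_{k=1}^Na_k,\ \Big(\frac\xi N+4(a_{k-1}-a_k)\Big)_{k=1}^N\Big).$$
The map $T$ is linear in $(p,z)$, and telescoping gives
$$\begin{aligned}\langle T(p,z),z\rangle&=2\langle a_0,\xi\rangle+2\|a_0\|^2-2\|a_N\|^2-2\sum_{k=1}^N\|a_{k-1}-a_k\|^2\\&=2\langle a_0,x\rangle-2\|b\|^2-2\sum_{k=1}^N\|a_{k-1}-a_k\|^2.\end{aligned}\tag{6}$$
For $p=0$ we have $x=-a_0$ and $\xi=-a_0-2b$. So (6) bounds $-\langle T(0,z),z\rangle$ below by a positive multiple of $\|z\|^2$. Hence $-T(p,\cdot)$ is strongly monotone for each $p$. By Lemma 1.3(ii), the inclusion
$$T(p,z)\in\partial F(z)\tag{7}$$
has a unique solution. We now regard $\xi,a_k,b,x$ as functions of $p$ and set $Q(p)=a_0$.

Apply (6) to the difference of two solutions. Since $\partial F$ is monotone,
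$$\|\Delta b\|^2\le\langle\Delta a_0,\Delta x\rangle\le\tfrac14\|\Delta p\|^2.$$
Therefore $Q$ and $x=I-Q$ are firmly nonexpansive, $b$ is $\frac12$-Lipschitz and $\xi=x-2b$ is $2$-Lipschitz. If $p=y+Ay$ with $y\in K$, then $z=(y,Ay,\dots,Ay)$ solves (7), so $Q(p)=Ay$ and $b(p)=0$. It follows that $\|b(p)\|\le\frac12\operatorname{dist}(p,D)$ for all $p$.

Since $F(z)<\infty$, we have $\xi\in K$. Put $e_k=a_k-A\xi$ for $0\le k\le N$. For $k\ge1$, test (7) at the point obtained from $z$ by replacing $a_k$ with $A\xi$. Together with (5), this gives
$$4\|e_k\|^2\le\frac1N\big(\Phi(\xi,a_k)-\langle\xi,a_k\rangle\big)\le4\langle e_{k-1}-e_k,e_k\rangle.$$
Thus $\|e_k\|\le\frac12\|e_{k-1}\|$. As $e_0=b+e_N$, we get $(2^N-1)\|e_N\|\le\|b\|$. So (3) holds with $\widehat Q=b+A\xi$ and $e=e_N$.

(ii) First let $L=1/(16N)$, and let $M_N$ have graph $\{(p-Qp,Qp):p\in H\}$. It is a maximal monotone extension of $A$.

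Let $x=p-Qp$, $y=P_Kx$ and $p_0=y+Ay$. By (3), $\|Qp-Qp_0\|\le\frac34\|p-p_0\|$, so $\operatorname{dist}(p,D)\le\|p-p_0\|\le4\rho(x)$. Using (3) again,
$$\|a-a'\|\le\tfrac58\big(\|x-x'\|+\|a-a'\|\big)+4\cdot2^{-N}(\rho(x)+\rho(x')).$$
This gives (4) with $11$ in place of $200NL$. For general $L$, apply this to $A/(16NL)$ and multiply the extension by $16NL$. $\square$

We shall remove the error $e$ by averaging resolvents at a scale proportional to $\rho(x)$. A variable scale may destroy monotonicity. The next lemma restores it, using the convexity of $\rho$.

**Lemma 2.2.** *Let $K\subset U\subset H$. Let $a:U\to H$ and $\sigma:U\to\mathbb R$ be Lipschitz, with $\sigma=0$ on $K$ and*
$$\langle\Delta a,\Delta x\rangle+\Delta\sigma\,\Delta\rho\ge0\tag{8}$$
*for any two points of $U$. Then there is a monotone $B:U\to H$ with $B=a$ on $K$ and $\operatorname{Lip}B\le\operatorname{Lip}a+4\operatorname{Lip}\sigma$.*

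*Proof.* Let $m=\operatorname{Lip}\sigma$, so that $|\sigma|\le m\rho$. Put $n(x)=(x-P_Kx)/\rho(x)$ outside $K$ and $n=0$ on $K$, and define $B=a+(\sigma+m\rho)n$. Since $n(x)\in\partial\rho(x)$ and $\sigma+m\rho\ge0$,
$$\langle\Delta((\sigma+m\rho)n),\Delta x\rangle\ge\Delta(\sigma+m\rho)\,\Delta\rho\ge\Delta\sigma\,\Delta\rho.$$
So $B$ is monotone. The map $\rho n=I-P_K$ is nonexpansive, whence
$$\rho(x')\|n(x)-n(x')\|\le\|\Delta(\rho n)\|+|\Delta\rho|\le2\|\Delta x\|.$$
Therefore $\sigma n$ is $3m$-Lipschitz, and $m\rho n$ is $m$-Lipschitz. $\square$

**Theorem 2.3.** *Let $K\subset\mathbb R^d$ be closed and convex, and let $A:K\to\mathbb R^d$ be monotone. Then*
$$L_{\rm ext}(A)\le1040\big(9+\tfrac12\log_2d\big)L_{\rm bar}(A).$$

*Proof.* Let $N$ be the least integer with $2^N\ge192\sqrt d$, so $N\le9+\frac12\log_2d$. By scaling, it suffices to find a monotone $65$-Lipschitz extension when (a) and (c) hold with $L=1/(16N)$.

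Take $Q$ from Theorem 2.1. Let $g$ be a centered Gaussian vector with covariance $I/d$, so that $\mathbb E\|g\|^2=1$. For $s\ge0$, put $Q_s(p)=\mathbb EQ(p+sg)$. Clearly, $\|Q_s(p)-Q_{s'}(p)\|\le|s-s'|$.

Let $p_0\in D$, $s>0$, $p\in\mathbb B(p_0,7s)$ and $\|v\|=1$. Differentiating the Gaussian density and using the Cauchy–Schwarz inequality and (3), we get
$$\|\partial_v\,\mathbb Ee(p+sg)\|=\frac ds\big\|\mathbb E[\langle g,v\rangle e(p+sg)]\big\|\le\frac{\sqrt d}s\,2^{-N}\big(\|p-p_0\|+s\big)\le\frac1{24}.$$
Hence $Q_s$ is $\frac23$-Lipschitz on $\mathbb B(p_0,7s)$.

Given $x\in\mathbb R^d$, let $s=\rho(x)$, $y=P_Kx$ and $p_0=y+Ay$. By (3), $\|Qp-Ay\|\le\frac23\|p-p_0\|$ for all $p$, so
$$\|x+Q_s(p)-p_0\|\le s+\tfrac23\big(\|p-p_0\|+s\big).$$
Thus $p\mapsto x+Q_s(p)$ is a contraction of $\mathbb B(p_0,5s)$ into itself. Denote its fixed point by $p(x)$. On $K$ we have $p(x)=x+Ax$.

We claim that $p$ is $12$-Lipschitz. Take $x,x'$ with $s\ge s'$ and put $\delta=\|x-x'\|$. Then $\|p_0-p_0'\|\le2\delta$. If $\delta\ge s$, then $\|\Delta p\|\le10s+2\delta\le12\delta$. If $\delta<s$, both fixed points lie in $\mathbb B(p_0,7s)$. In that case $\|\Delta p\|\le\delta+\frac23\|\Delta p\|+\delta$, so $\|\Delta p\|\le6\delta$.

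Now put
$$u(x)=(I-Q)\big(p(x)+\rho(x)g\big),\qquad a(x)=p(x)-x,\qquad\sigma(x)=\mathbb E\langle g,u(x)\rangle.$$
Both $a$ and $\sigma$ are $13$-Lipschitz, and on $K$ we have $a=A$ and $\sigma=0$. The fixed point equation says that $\mathbb Eu(x)=x$. Since $I-Q$ is firmly nonexpansive,
$$\|\Delta x\|^2\le\mathbb E\|\Delta u\|^2\le\mathbb E\langle\Delta u,\Delta p+g\,\Delta\rho\rangle=\langle\Delta x,\Delta p\rangle+\Delta\sigma\,\Delta\rho.$$
This is (8), and Lemma 2.2 gives a monotone $65$-Lipschitz extension. $\square$

The next theorem completes the proof of (2).

**Theorem 2.4.** *Let $K\subset\mathbb R^d$ be closed and convex, and let $A:K\to\mathbb R^d$ be monotone. Then*
$$L_{\rm bar}(A)\le\big(14+4\log_2(2d+2)\big)^2L_{\rm mid}(A).$$
*Consequently, $A$ has a monotone Lipschitz extension to $\mathbb R^d$ if and only if (a) and (b) hold for some $L$.*

*Proof.* By scaling, assume (a) and (b) with $4L=1$. Let $X$ take the values $x_1,\dots,x_n$ with probabilities $t_i>0$. Condition (c) involves only the mean of $(X,AX,\langle AX,X\rangle)\in\mathbb R^{2d+1}$. By Carathéodory's theorem, we may assume $n\le2d+2$.

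After translations, $\mathbb EX=0$ and $A0=0$. Put $h(x)=\langle Ax,x\rangle$ and $c=\operatorname{cov}(X)=\mathbb Eh(X)$. For $x\in K$, the function $\theta\mapsto\langle A(\theta x),x\rangle$ is nondecreasing on $[0,1]$, with values from $0$ to $h(x)$. In particular, $0\le h(\theta x)\le\theta h(x)$.

First, we prove that
$$\|A(\theta x)-\theta Ax\|\le3\sqrt{\theta h(x)},\qquad x\in K,\ 0\le\theta\le1.\tag{9}$$
Let $\phi(\theta)=A(\theta x)-\theta Ax$ and $\eta=\min\{\theta,1-\theta\}$. The number $S=\sup_{0<\theta<1}\|\phi(\theta)\|/\sqrt\eta$ is finite by (a). The function $\phi$ vanishes at one of the points $\theta\pm\eta$ and has norm at most $S\sqrt{2\eta}$ at the other. So (b) gives
$$2\|\phi(\theta)\|\le S\sqrt{2\eta}+\sqrt{2\eta h(x)}.$$
Hence $\sqrt2S\le S+\sqrt{h(x)}$, and (9) follows.

Next, we pass to equal weights. Choose $m=2^q$ with $2n\le m<4n$. Put $k_i=\lceil mt_i/2\rceil$ and $\theta_i=mt_i/(2k_i)\le1$. Then $\sum_ik_i\le m$. Form a list $y_1,\dots,y_m$ from $k_i$ copies of each $\theta_ix_i$, completed by zeros. By (9) and the Cauchy–Schwarz inequality,
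$$\sum_jy_j=0,\qquad\frac1m\sum_jh(y_j)\le\frac c2,\qquad\Big\|\frac1m\sum_jA(y_j/2)-\frac14\mathbb EAX\Big\|\le\frac32\sqrt c.\tag{10}$$

Let $Y_1,\dots,Y_m$ be a uniformly random ordering of the list, and put $U_k=(Y_1+\dots+Y_k)/(2k)\in K$. By symmetry,
$$\mathbb E[Y_1\mid U_k]=2U_k,\qquad\mathbb E[U_k\mid Y_1]=\kappa Y_1,\qquad\kappa=\frac{m-k}{2k(m-1)}\ge0.$$
Therefore
$$0\le\mathbb E\langle AY_1-AU_k,Y_1-U_k\rangle=(1-\kappa)\mathbb Eh(Y_1)-\mathbb Eh(U_k),$$
and $\mathbb Eh(U_k)\le c/2$.

For $2k\le m$, put $U_k'=(Y_{k+1}+\dots+Y_{2k})/(2k)$. The pair $(U_k,U_k')$ is exchangeable, its midpoint is $U_{2k}$, and $\mathbb E[U_k'\mid U_k]=-\frac k{m-k}U_k$. Thus
$$\mathbb E\langle AU_k-AU_k',U_k-U_k'\rangle=2\Big(1+\frac k{m-k}\Big)\mathbb Eh(U_k)\le2c.$$
By (b), $\|\mathbb EAU_k-\mathbb EAU_{2k}\|\le\sqrt c$. Summing over $k=1,2,4,\dots,m/2$ and using $U_m=0$, we get $\|\mathbb EAU_1\|\le q\sqrt c$. Now (10) yields
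$$\|\mathbb EAX\|\le(4q+6)\sqrt c\le(14+4\log_2n)\sqrt c.$$
This proves the inequality. The last assertion follows from Lemma 1.4 and Theorem 2.3. $\square$

**Remark 1.** By Lemma 1.4 and Theorem 2.4, extendability from a closed convex subset of $\mathbb R^d$ is decided on collinear triples. If the restriction of $A$ to each triple $\{x,\frac{x+y}2,y\}\subset K$ has a monotone $L$-Lipschitz extension to $\mathbb R^d$, then $A$ has one with constant $CL\log^3(2d)$.

In infinite dimension, we replace the Gaussian average by an average of two dilations, one of which falls in the region where the operator equals $A$. The principle that a resolvent average inherits regularity from one of its terms is due to Bartz et al. [2].

**Theorem 2.5.** *Let $K$ be a bounded closed convex set with non-empty interior in a real Hilbert space $H$. A monotone operator $A:K\to H$ has a monotone Lipschitz extension to $H$ if and only if (a) and (c) hold for some $L$.*

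*Proof.* Necessity is Lemma 1.4. For sufficiency, we use the identity
$$\langle\Delta(\tau v),\Delta(\tau y)\rangle-\Delta(\tau\langle v,y\rangle)\,\Delta\tau=\tau\tau'\langle\Delta v,\Delta y\rangle,\tag{11}$$
which holds for any two triples $(y,v,\tau)$ and $(y',v',\tau')$ in $H\times H\times\mathbb R$. After translating and scaling the variable and the operator, we may assume
$$\mathbb B(0,r)\subset K\subset\mathbb B(0,1),\qquad A0=0,\qquad700L=\varepsilon:=r/20,\qquad0<r\le1.$$

*Step 1. Extension to $U=\{x:\rho(x)\le\delta\}$, where $\delta=r/4$.* Take $M_3$ from Theorem 2.1 and put
$$J=(I+M_3)^{-1},\quad G=I-J,\qquad J_0=(I+AP_K)^{-1},\quad G_0=I-J_0.$$
The map $J_0$ is well defined because $AP_K$ is a contraction, and $\operatorname{Lip}G_0\le L/(1-L)\le\varepsilon$. We have $G_0=G$ on $D$, and $J_0q\in K$ implies $q\in D$. By (4), $\|Gp-Gp_0\|\le\varepsilon\|p-p_0\|$ for $p\in H$ and $p_0\in D$.

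For $x\in U$, put $s=2\rho(x)/r\le\frac12$ and $\tau_\pm=1\pm s$. Let $p=p(x)$ solve
$$p=x+\tfrac12\tau_+G_0(p/\tau_+)+\tfrac12\tau_-G(p/\tau_-).\tag{12}$$
The right side is a contraction in $p$ with constant $(1+\varepsilon)/2$, so the solution exists and is unique.

Let $y=P_Kx$ and $p_0=y+Ay$. Then $\|p_0\|\le2$ and $\|Ay\|\le\varepsilon$. For $W\in\{G,G_0\}$ and $\tau=\tau_\pm$,
$$\|\tau W(p/\tau)-Ay\|\le\varepsilon\|p-\tau p_0\|+s\|Ay\|\le\varepsilon\|p-p_0\|+3\varepsilon s.\tag{13}$$
From (12) and (13), $(1-\varepsilon)\|p-p_0\|\le rs/2+3\varepsilon s$, so $\|p-p_0\|\le0.7rs$. In particular, $p$ is bounded on $U$, and $p(x)=x+Ax$ on $K$. For bounded $p$, the right side of (12) is Lipschitz in $x$. Hence $p$ is Lipschitz on $U$.

Using (13) again,
$$\|\tau_+J_0(p/\tau_+)-y\|\le(1+\varepsilon)\|p-p_0\|+3\varepsilon s\le rs.$$
So $J_0(p/\tau_+)=(y+sw)/(1+s)$ with $\|w\|\le r$, and this point lies in $K$. Thus (12) also holds with $G$ in place of $G_0$.

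Put
$$y_\pm=J(p/\tau_\pm),\qquad v_\pm=G(p/\tau_\pm),\qquad x_\pm=\tau_\pm y_\pm,\qquad\sigma_\pm=\tau_\pm\langle v_\pm,y_\pm\rangle.$$
Then $v_\pm\in M_3y_\pm$, $\tau_\pm v_\pm=p-x_\pm$ and $x=(x_++x_-)/2$. By (11),
$$\langle\Delta p-\Delta x_\pm,\Delta x_\pm\rangle\mp\Delta\sigma_\pm\,\Delta s\ge0.$$
Averaging these inequalities and using the convexity of $\|\cdot\|^2$ gives (8) with $a=p-x$ and $\sigma=(\sigma_--\sigma_+)/r$. The function $\sigma$ is Lipschitz and vanishes on $K$. Lemma 2.2 gives a monotone Lipschitz extension $B:U\to H$ of $A$.

*Step 2. Extension to $H$.* For $x\in H$, put
$$\psi(t)=\frac{\sqrt{\delta^2+t^2}-\delta}r,\qquad\tau=1+\psi(\rho(x)),\qquad y=x/\tau.$$
We can write $x=u+w$ with $u\in U$ and $\|w\|\le\max\{\rho(x)-\delta,0\}\le r(\tau-1)$. Since $U$ is convex and contains $\mathbb B(0,r)$, it follows that $y\in U$. Moreover, $\tau$ is Lipschitz and $\tau'\|\Delta y\|\le\|\Delta x\|+\|y\|\,|\Delta\tau|$. So $x\mapsto\tau f(y)$ is Lipschitz on $H$ whenever $f$ is Lipschitz on the bounded set $U$.

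Take $\kappa\ge\sup_{u\in U}|\langle Bu,u\rangle|$ and put
$$a=\tau By,\qquad\omega=\tau(\kappa-\langle By,y\rangle),\qquad\sigma=\omega\,\dot\psi(\rho),$$
where dots denote derivatives. Then $a$ and $\omega$ are Lipschitz, and $0\le\omega\le2\kappa\tau$. Since $\dot\psi$ and $(1+\psi)\ddot\psi$ are bounded, $\sigma$ is Lipschitz too. On $K$ we have $a=A$ and $\sigma=0$.

By (11), $\langle\Delta a,\Delta x\rangle+\Delta\omega\,\Delta\tau\ge0$. Since $\psi$ is convex and $\omega\ge0$, we also have $\Delta\sigma\,\Delta\rho\ge\Delta\omega\,\Delta\tau$. Thus (8) holds on $H$, and Lemma 2.2 finishes the proof. $\square$

With no assumption on $K$, we have the following result.

**Theorem 2.6.** *Let $K$ be any non-empty closed convex subset of a real Hilbert space $H$. If a monotone $A:K\to H$ satisfies (a) and (c), then it has a maximal monotone single-valued extension $B:H\to H$ such that*
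$$\|Bx-Bx'\|\le CL\|x-x'\|\log^3\Big(2+\frac{\rho(x)+\rho(x')}{\|x-x'\|}\Big),\qquad x\ne x',\tag{14}$$
*with an absolute constant $C$. Conversely, if a monotone extension satisfies (14), then (a) and (c) hold with an absolute multiple of $L$.*

*Proof.* The converse follows from Lemma 1.4, because the logarithm is at most $\log3$ when $x'\in K$.

For the direct assertion, assume $L=1$ and put
$$J_N=(I+M_N)^{-1},\qquad w_N=\frac3{N(N+1)},\qquad J=\sum_{N\ge3}w_NJ_N.$$
The weights sum to one, and all $J_N$ are firmly nonexpansive and agree on $D$. So $J$ is well defined and firmly nonexpansive, and $B=J^{-1}-I$ is a maximal monotone extension of $A$.

Let $p\ne p'$ and $\eta=\operatorname{dist}(p,D)+\operatorname{dist}(p',D)$. Since $\rho(J_Np)\le\operatorname{dist}(p,D)$, (4) gives
$$\|\Delta p\|\le201N\big(\|\Delta J_N\|+2^{-N}\eta\big).$$
Hence there is an integer $N_0$ with $3\le N_0\le C\log(2+\eta/\|\Delta p\|)$ such that $\|\Delta J_N\|\ge\|\Delta p\|/(402N)$ for all $N\ge N_0$. Also, $\langle\Delta J,\Delta p\rangle\ge\sum_{N\ge N_0}w_N\|\Delta J_N\|^2$. Therefore
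$$\|\Delta p\|\le C\|\Delta J\|\log^3\big(2+\eta/\|\Delta p\|\big).\tag{15}$$
So $J$ is injective and $B$ is at most single-valued.

Let $x=Jp$ and take $p'=(I+A)P_Kx$ in (15). Then $\eta\le\|\Delta p\|$, and
$$\operatorname{dist}(p,D)\le\|p-p'\|\le C\rho(x).\tag{16}$$
Thus $B$ maps bounded sets to bounded sets, and its domain is $H$ by Lemma 1.3(iii). Finally, for $p=x+Bx$ and $p'=x'+Bx'$, both $\|\Delta B\|$ and $\|\Delta x\|$ are at most $\|\Delta p\|$. So (15) and (16) give (14). $\square$

**Remark 2.** We do not know whether the logarithms in Theorems 2.3 and 2.6 can be removed. In particular, it remains open whether (a) and (c) give a Lipschitz extension from every closed convex set in infinite dimension.

## 3. Applications and examples

### 3.1. Operators without an extension

The failure found in [16] occurs on every nontrivial convex domain, including a ball.

**Theorem 3.1.** *Let $\dim H\ge2$, and let $K$ be neither a point nor $H$. Then some monotone Lipschitz $A:K\to H$ has no monotone Lipschitz extension to $H$.*

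*Proof.* On the closed upper half-plane, put $Wx=\theta(x)Rx$ and $W0=0$. Here $\theta(x)\in[0,\pi]$ is the polar angle and $R$ is the rotation through $\pi/2$. The map $W$ is positively homogeneous and $(\pi+1)$-Lipschitz. It is monotone, since
$$\langle Wx-Wy,x-y\rangle=\|x\|\|y\|\,(\theta(y)-\theta(x))\sin(\theta(y)-\theta(x))\ge0.$$
At the pair $(\pm1,0)$, the left side of (b) equals $\pi^2$ and the right side is zero.

Choose a two-dimensional subspace $E$ containing a normal of a half-space that contains $K$, and the difference of two distinct points of $K$. Then $K'=\overline{P_EK}$ is neither a point nor $E$. If $K'$ has an interior point, move the origin to a boundary point of $K'$ with a unique supporting line. Otherwise, move it to a relative interior point. In suitable orthonormal coordinates, $K'$ lies in the upper half-plane, and the closed cone generated by $K'$ contains $(\pm1,0)$.

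The operator $A=WP_E$ is monotone and Lipschitz on $K$. If it satisfied (b), then by homogeneity and continuity $W$ would satisfy (b) on this cone, which is false. So $L_{\rm ext}(A)\ge L_{\rm mid}(A)=\infty$. $\square$

The next example shows that the constant in Theorem 2.4 must grow with $d$. It uses the near-affinity of entropy, as in Ribe's construction [14].

**Theorem 3.2.** *For each $d\ge16$, there is a monotone operator $A$ on a compact convex subset of $\mathbb R^d$ such that*
$$L_{\rm mid}(A)\le1,\qquad L_{\rm ext}(A)\ge L_{\rm bar}(A)\ge\tfrac1{32}\log d.$$

*Proof.* Let $n=d-1$ and $K=\{(u,0)\in\mathbb R^n\times\mathbb R:u_i\ge1/(2n),\ \sum_iu_i=1\}$. Put
$$f(u)=\sum_iu_i\log u_i,\qquad g(u)=(\log u_i)_{i=1}^n,\qquad A(u,0)=(\varepsilon^2g(u),\varepsilon f(u)).$$
For two points $u,v$, let $w=\langle g(u)-g(v),u-v\rangle\ge0$. The number $f(u)-2f(\frac{u+v}2)+f(v)$ lies in $[0,2\log2]$, and it is at most $w/2$ by convexity. The second difference of $g$ has squared norm at most $\|g(u)-g(v)\|^2\le2nw$. So the left side of (b) is at most $(\log2+2n\varepsilon^2)\varepsilon^2w$, while $\langle\Delta A,\Delta x\rangle=\varepsilon^2w$. Hence (a) and (b) hold with $L=1$ for small $\varepsilon>0$.

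Let $X$ be uniform on the $n$ vertices of $K$. Then $\operatorname{cov}(X)=\frac{\varepsilon^2}2(1-\frac1n)\log d$. The last coordinate of $\mathbb EAX-A(\mathbb EX)$ is
$$\varepsilon\Big(\frac{n+1}{2n}\log d-\log2\Big)\ge\frac\varepsilon4\log d.$$
So (c) forces $L\ge\frac1{32}\log d$. $\square$

**Remark 3.** Translate these examples so that $0\in K$ and $A0=0$, and take their $\ell_2$-sum. The resulting operator satisfies (a) and (b) but has no monotone Lipschitz extension. Thus the midpoint criterion fails in infinite dimension.

### 3.2. Smooth operators

On the rectangle $[-1,1]\times[0,1]$, consider
$$A(u,v)=(2uv,\,1-u^2).\tag{17}$$
It is monotone, since the symmetric part of its Jacobian is $\operatorname{diag}(2v,0)$. It violates (b) at $(\pm1,0)$. So even a quadratic operator may have no monotone Lipschitz extension. On a ball, this cannot happen.

**Theorem 3.3.** *Let $K$ be a closed ball in a real Hilbert space $H$, and let $A:K\to H$ be monotone with a Lipschitz continuous Fréchet derivative. Then $A$ has a monotone Lipschitz extension to $H$.*

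*Proof.* Assume $K=\mathbb B(0,1)$. Let $\beta$ be the Lipschitz constant of the derivative, and take $L>\max\{\operatorname{Lip}A,\beta/2\}$. In the notation of Lemma 1.4, Taylor's formula gives
$$\|v\|\le\tfrac\beta2\,\mathbb E\|X-\bar x\|^2\le\tfrac\beta2(1-\|\bar x\|^2)\le2L(1-\|\bar x\|).$$
So $z=\bar x+v/(2L)$ lies in $K$, and Lemma 1.4 gives (c). Now apply Theorem 2.5. $\square$

### 3.3. Common solutions and pseudo-contractions

The zero set of (17) consists of two points. Hence the set (1) need not be convex when the non-self operators $A_i$ are only monotone and Lipschitz. Condition (c) excludes this. By Theorem 1.2 and Lemma 1.4, it holds for all inverse strongly monotone operators. It also holds for all continuous affine monotone operators, including skew ones.

**Theorem 3.4.** *Let $A_i:K\to H$, $i\ge0$, be monotone and Lipschitz, with $L_{\rm bar}(A_i)<\infty$ for each $i\ge1$. Then there are $1$-inverse strongly monotone operators $G_i:H\to H$, $i\ge1$, having the same zeros in $K$ as $A_i$. In particular, $\Gamma$ is closed and convex. If $\Gamma\ne\emptyset$, the regularized solutions of Theorem 1.1, formed with $G_i$ in place of $A_i$, converge strongly to $P_\Gamma x^+$.*

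*Proof.* Let $B_i$ be the extension of $A_i$ from Theorem 2.6, and put $G_i=I-(I+B_i)^{-1}$. This operator is firmly nonexpansive, so its zero set is closed and convex. Also, $G_ix=0$ if and only if $B_ix=0$. The set $VI(K,A_0)$ is closed and convex as well, and the last assertion is Theorem 1.1. $\square$

The operators $G_i$ are defined implicitly, so Theorem 3.4 is not by itself a numerical method.

**Remark 4.** A map $T$ is pseudo-contractive when $I-T$ is monotone. By Theorem 2.4, a Lipschitz pseudo-contraction $T:K\to\mathbb R^d$ on a closed convex $K\subset\mathbb R^d$ extends to a Lipschitz pseudo-contraction of $\mathbb R^d$ if and only if, for some $m>0$,
$$\|Tx-2T(\tfrac{x+y}2)+Ty\|^2\le m\big(\|x-y\|^2-\langle Tx-Ty,x-y\rangle\big)\quad\forall x,y\in K.$$
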